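# The Complexity of Constraint Aggregation in Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study procedures for minimizing a convex function over a box subject to linear equations. A procedure may multiply vectors by the constraint matrix and its transpose, but it learns about the objective only by solving relaxations with one aggregated inequality. The basic constraint aggregation method is of this kind. It uses $O(\epsilon^{-2})$ such queries to reach relative constraint violation $\epsilon$ without exceeding the optimal value. It is proved that on linear programs of large dimension every such procedure, even a randomized one, needs $\Omega(\epsilon^{-3/2})$ queries. A deterministic procedure is constructed which needs $O(\epsilon^{-3/2}\log(1/\epsilon))$ queries for every separable convex objective. For these problems the best dimension-free rate after $k$ queries is therefore $k^{-2/3}$, up to a logarithmic factor.

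**Key words:** Constraint aggregation, linear programming, oracle complexity, lower bounds, decomposition.

## 1 Introduction

We are concerned with the problem

$$\min f(x) \tag{1.1}$$

$$Ax=b, \tag{1.2}$$

$$x\in X=\{x\in\mathbb R^n:\ x^{\min}\le x\le x^{\max}\}, \tag{1.3}$$

where $f:\mathbb R^n\to\mathbb R$ is convex and $A$ is an $m\times n$ matrix. The problem is assumed to be feasible, and $f^*$ is its optimal value. We write $|\cdot|$ for the Euclidean norm, $D$ for the diameter of $X$, and $L$ for a given bound on the spectral norm $\|A\|$. A point $x\in X$ is called an *$\epsilon$-solution* if

$$f(x)\le f^*,\qquad |Ax-b|\le\epsilon LD. \tag{1.4}$$

Ermoliev, Kryazhimskii and Ruszczyński [5] proposed to replace (1.2) by a single aggregated inequality, solve the resulting subproblem, and move towards its solution. Their basic procedure finds an $\epsilon$-solution in $O(\epsilon^{-2})$ iterations, whatever the objective. Their complexity bound for linear programming comes from this estimate. In that case an iteration consists of two matrix-vector products and a continuous knapsack problem.

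We ask how far the estimate can be improved if these operations are kept and all other choices are left free. The aggregation coefficients may depend on the whole history and on random choices, the aggregated inequality may be slackened, and the output may be any point of $X$. The essential restriction is that the objective is accessible only through the subproblems.

Earlier results leave the exponent of $1/\epsilon$ between 1 and 2. Lower bounds of order $1/\epsilon$ for methods based on matrix-vector products go back to [11]; see [13] for linearly constrained problems and [4] for randomized methods for linear equations. Lower bounds of order $\epsilon^{-2}$ are known for Dantzig–Wolfe and conditional gradient methods [7, 8]. They rest on sets in which a good point must be mixed from many extreme points. This argument does not apply to a linear objective on a box, where every point is within $\epsilon D$ of a mixture of $O(\log(1/\epsilon))$ vertices. Unknown linear objectives can also be learned from knapsack responses or comparisons [1, 2], but the query bounds there grow with $n$.

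We shall show that, for linear objectives and unrestricted dimension, the exponent is $3/2$. The lower bound holds for randomized procedures. The upper bound is deterministic and covers all separable convex objectives.

In section 2 we define the class of procedures. Section 3 contains a lemma on Gaussian matrices, from which the lower bound is derived in section 4. In section 5 we show how subproblems can be used to enlarge a set on which $f\le f^*$ is certain. In section 6 this is combined with a stabilized choice of the aggregation coefficients, which gives the upper bound. The letter $C$ denotes absolute constants, which we do not try to optimize.

## 2 The class of procedures

An *aggregation procedure* is given $X$, $b$, $L$ and $\epsilon$. It may make two kinds of *queries*.

(i) A *product*: it chooses $x\in\mathbb R^n$ and receives $Ax$, or chooses $s\in\mathbb R^m$ and receives $A^Ts$.

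(ii) A *subproblem*: it chooses $s\in\mathbb R^m$ and $\theta\ge0$, and receives a solution $u$, the value $f(u)$ and a Lagrange multiplier $\mu\ge 0$ of the problem

$$\min\{f(u):\ u\in X,\ \langle s,Au-b\rangle\le\theta\}. \tag{2.1}$$

The inequalities in (2.1) are exactly the linear inequalities implied by (1.2). A multiplier exists because the constraints are polyhedral. Only queries are counted; all other computation is free.

The basic procedure of [5] takes $s=Ax^k-b$ and $\theta=0$, and sets $x^{k+1}=x^k+\tau_k(u^k-x^k)$ with $\tau_k\in[0,1]$. Two elementary examples show that, to improve on it, one must both change the procedure and use some structure of $f$.

**Example 2.1.** Let $f(x)=-x_2$, $A=I$, $b=0$, $X=[-1,1]^2$ and $x^0=(0,1)$. If $x^k\ne0$ and $x_2^k\ge0$, the subproblem has a solution $u^k$ on the boundary of $X$ with $u^k\perp x^k$ and $u_2^k\ge0$. For this solution $|x^{k+1}|^{-2}\le|x^k|^{-2}+|u^k|^{-2}$. Hence $|x^k|^2\ge1/(k+1)$ for every choice of stepsizes.

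**Example 2.2.** For general convex $f$, and with arbitrary solutions of (2.1) allowed as answers, the usual sparsity argument (cf. [8]) applies to every deterministic procedure. Suppose that $k$ subproblems are solved. Let $X=[-1,1]^{2k+1}$, $A=[I\ \ 0]$, $b=0$ and $L=1$. Answer the $j$th subproblem by $u^j=(v^j,0)$, with value and multiplier 0. Here $v^j$ is a vertex of the section of $[-1,1]^{2k}$ orthogonal to $s^j,v^1,\dots,v^{j-1}$, so $|v^j|^2\ge k$.

Given the output $x$, choose $\sigma=\pm1$ with $\sigma x_{2k+1}\le0$, and let $f$ be the distance to the convex hull of $u^1,\dots,u^k$ and $(0,\sigma)$. All answers are then correct and $f^*=0$. If $f(x)\le0$, then $x$ is a mixture of the $u^j$, so $|Ax|\ge1=LD/(2\sqrt{2k+1})$.

## 3 Products with a Gaussian matrix

Let $p$ be a positive multiple of 4, let $M\ge8$, and let $G$ be an $(M+2p)\times M$ matrix with independent standard normal entries. For $v\in\mathbb R^{M+2p}$, denote by $\hat v$ the vector of its first $p$ coordinates.

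We shall show that the approximate null vectors of $G^T$ found with $M/4$ products have their parts $\hat v$ in an ellipsoid of small volume. The conditioning argument is standard; see [3]. Comparisons of Wishart laws are used in [4], and lower bounds for finding several eigenvectors are proved in [14].

**Lemma 3.1.** *Suppose that an algorithm, possibly randomized, makes at most $M/4$ adaptive products with $G$ or $G^T$. Then there is a random $p\times p$ matrix $Q\succeq I$ such that $\mathbb E\ln\det Q\le24p$ and*

$$\hat v^TQ^{-1}\hat v\le|G^Tv|^2/p \tag{3.1}$$

*for every vector $v$ that the algorithm multiplies by $G^T$.*

**Proof.** Fix the random choices of the algorithm. Let $V$ and $Y$ be the spans of the vectors multiplied so far by $G^T$ and by $G$, respectively. We may assume that each new query is a unit vector orthogonal to the corresponding span.

After a product $G^Tv$, let $r$ be its component orthogonal to $Y$. We supply the product $Gr/|r|$ free of charge and add $r$ to $Y$. Thus $G^TV\subset Y$ between queries, and $\dim Y\le M/4$.

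Given the history, the block of $G$ from $Y^\perp$ to $V^\perp$ is standard Gaussian. This follows by induction, since each product reveals one row or column of the block in bases determined by the history. The random part of an answer $Gy$ is therefore a standard Gaussian vector in $V^\perp$. The random part of an answer $G^Tv$ is $r$. Its direction is uniform in $Y^\perp$ and, independently, $|r|^2\sim\chi^2_\nu$ with $\nu=M-\dim Y$.

Let $\mathbb P$ be the law of the history. Let $\mathbb P'$ be the law obtained by drawing each $|r|^2$ from $\chi^2_{\nu+4p}$ instead. With $\psi=\Gamma'/\Gamma$, the relative entropy of one draw is

$$\ln\Gamma(\tfrac\nu2+2p)-\ln\Gamma(\tfrac\nu2)-2p\,\psi(\tfrac\nu2)\le2p^2\psi'(\tfrac\nu2)\le\frac{4p^2}{\nu-2}\le\frac{8p^2}{M}.$$

By the chain rule,

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\le2p^2. \tag{3.2}$$

Under either law the answers define an almost surely injective linear map $\Phi:V\to\mathbb R^M$. Under $\mathbb P$ it is the restriction of $G^T$. At the end of the run put $Q=I+R$, where

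$$a^TRa=p\max\{\langle a,\hat v\rangle^2:\ v\in V,\ |\Phi v|\le1\}.$$

Then $\hat v\hat v^T\preceq(|\Phi v|^2/p)\,Q$ for all $v\in V$, which gives (3.1).

We now realize $\mathbb P'$ by a standard Gaussian matrix $G'$ of size $(M+2p)\times(M+4p)$, maintaining a linear isometry $\iota:Y\to\mathbb R^{M+4p}$.

- For a query $y\perp Y$, let $\iota y$ be a unit vector orthogonal to $\iota Y$, and answer $G'\iota y$.
- For a query $v\perp V$, let $r'$ be the component of $G'^Tv$ orthogonal to $\iota Y$. Draw a uniform unit vector $y\perp Y$, put $\iota y=r'/|r'|$, and answer $\iota^{-1}G'^Tv$ and $G'\iota y$.

The conditioning argument, applied to $G'$, shows that this history has law $\mathbb P'$. Moreover $|\Phi v|=|G'^Tv|$ on $V$. Extending the maximum in the definition of $R$ to all $v$, we obtain $R\preceq p\Sigma^{-1}$, where $\Sigma^{-1}$ is the leading $p\times p$ block of $(G'G'^T)^{-1}$.

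The Schur complement $\Sigma$ is a Wishart matrix with $3p$ degrees of freedom. Thus $\operatorname{tr}\Sigma\sim\chi^2_{3p^2}$, and $\det\Sigma$ is a product of independent $\chi^2$ variables with $2p+1,\dots,3p$ degrees of freedom [10, Ch. 3]. Since $\mathbb E(\chi_\nu^2)^{-p/4}=\prod_{j=1}^{p/4}(\nu-2j)^{-1}$, we have

$$\mathbb Ee^{\operatorname{tr}\Sigma/4}=2^{3p^2/2},\qquad \mathbb E\det(\Sigma/p)^{-p/4}\le1.$$

The inequality $1+1/t\le e^t/t$ gives $\det Q\le e^{\operatorname{tr}\Sigma/p}/\det(\Sigma/p)$. By the Cauchy–Schwarz inequality, $\mathbb E'(\det Q)^{p/8}\le2^{3p^2/4}\le e^{p^2}$.

Finally, apply the entropy inequality $\mathbb Eg\le\mathrm{KL}(\mathbb P\|\mathbb P')+\ln\mathbb E'e^g$ to $g=\frac p8\ln\det Q$. With (3.2) it yields $\frac p8\,\mathbb E\ln\det Q\le3p^2$. □

## 4 The lower bound

In this section (2.1) is answered by its solution of least norm and its smallest multiplier, so no adversarial choice among solutions is involved.

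We construct a random linear program whose costs hide $p$ signs. To learn the next sign, a procedure must present an approximate null vector of $G^T$ that agrees with all the previous signs.

Let $p$ be a large multiple of 4, let $M=\lceil p^{3/2}\rceil$, and let $G$ be as in section 3. Define the constant $K$ by $\ln(K/6)=480$. By Kashin's theorem [6], there is an $M\times2M$ matrix $W$ with $\|W\|\le C$ and $\|W^Ta\|_1\ge\sqrt M\,|a|$ for all $a$. The vector $x$ consists of the variables

$$y\in\big[-\sqrt{p/M},\sqrt{p/M}\,\big]^{2M},\qquad w\in\big[-\tfrac1{10p},\tfrac1{10p}\big]^p,\qquad \zeta\in[0,1]^{10},$$

$$t^+_{j\sigma},\ t^-_{j\sigma}\in[0,K],\qquad j=1,\dots,p,\quad\sigma=\pm1.$$

Write $t_{j\sigma}=t^+_{j\sigma}-t^-_{j\sigma}$ and put

$$r_0(x)=1-\sum_l\zeta_l-\sum_{j,\sigma}\sigma t_{j\sigma},\qquad r(x)=\sum_{j=1}^p\Big(w_j+\sum_\sigma t_{j\sigma}\Big)e_j+\frac Kp\,GWy,$$

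where $e_j$ are the coordinate vectors. The constraints are defined by

$$Ax-b=\big(r_0(x)/p,\ \Delta r(x)\big). \tag{4.1}$$

Here $\Delta$ is diagonal, with entries $p^{-1/2}$ in the first $p$ places and $\sqrt{p/M}$ in the others.

The event $\|G\|\le3\sqrt M$ has probability tending to 1 as $p\to\infty$. On this event $\|A\|\le L:=C/\sqrt p$. Since $D\le C\sqrt p$, we have $LD\le C$.

Draw signs $\sigma_1,\dots,\sigma_p$ and an index $l^*\in\{1,\dots,10\}$ uniformly and independently. With $B=20Kp^2$, the cost coefficients are:

- $0$ for $y$ and $w$;
- $B^j$ for $t^\pm_{j\sigma_j}$;
- $B^{p+1}$ for $\zeta_{l^*}$;
- $100B^{p+1}$ for all remaining variables, which we call *expensive*.

The point with $\zeta_{l^*}=1$ and all other variables zero is feasible, so $f^*\le B^{p+1}$.

Every aggregated inequality has the form $v_0r_0(u)+\langle v,r(u)\rangle\le\theta$, that is,

$$v_0\Big(1-\sum_l\zeta_l\Big)+\sum_{j,\sigma}(v_j-\sigma v_0)t_{j\sigma}+\langle\hat v,w\rangle+\frac Kp\langle W^TG^Tv,y\rangle\le\theta. \tag{4.2}$$

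Call the subproblem *idle* if (4.2) can be satisfied with only $y$ and $w$ nonzero. Its solutions are then exactly these points, and its value and smallest multiplier are 0. The answer is determined by the query and $G^Tv$.

If the subproblem is not idle, minimization over $y$ and $w$ shows that $v_0>\|\hat v\|_1/(10p)+K|G^Tv|/\sqrt p$. We then normalize it so that $v_0=1$ and obtain

$$\|\hat v\|_1<10p,\qquad|G^Tv|^2/p<K^{-2}. \tag{4.3}$$

We say that a non-idle subproblem *passes* $j\in\{0,\dots,p\}$ if $\sum_{i\le j}|v_i-\sigma_i|<2/K$.

**Lemma 4.1.** *If a non-idle subproblem does not pass $j$, then its answer is determined by the query, $G^Tv$ and $\sigma_1,\dots,\sigma_j$.*

**Proof.** Restrict the subproblem to the variables $y$, $w$ and $t^\pm_{i\sigma_i}$, $i\le j$. The restricted problem depends only on the listed data.

Setting $t_{i\sigma_i}=-K\operatorname{sign}(v_i-\sigma_i)$ for $i\le j$ makes the left side of (4.2) at most $-1$, at cost at most $KpB^j$. The optimal value is nonnegative, so every multiplier of the restricted problem satisfies $\mu\le KpB^j$.

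By (4.3), each omitted variable has a coefficient of modulus less than $20p$ in (4.2). Its cost is at least $B^{j+1}=20p\cdot KpB^j$, so its reduced cost is strictly positive. The full and restricted problems therefore have the same solutions and multipliers. □

**Theorem 4.2.** *Let $\epsilon>0$ be sufficiently small. Suppose that an aggregation procedure, possibly randomized, returns an $\epsilon$-solution with probability at least $1/2$ for every problem (1.1)–(1.3) with linear $f$ and $m,n\le C\epsilon^{-3/2}$. Then its worst-case number of queries is at least $\epsilon^{-3/2}/C$, and its worst-case number of subproblems is at least $\epsilon^{-1}/C$. This remains true if $f(x)\le f^*$ in (1.4) is weakened to*

$$f(x)\le f^*+\epsilon\,(\max_Xf-\min_Xf). \tag{4.4}$$

**Proof.** In our problem $\max_Xf-\min_Xf\le CpB^{p+1}$. We can thus choose $p$ of order $1/\epsilon$ so that $\epsilon LD<1/(10p)$ and (4.4) implies $f(x)\le2B^{p+1}$.

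Suppose that the procedure is limited either to $M/4$ queries or to fewer than $p/4$ subproblems. We enforce the limit also when $\|G\|>3\sqrt M$. We first show that it is unlikely that any subproblem passes $p$.

Let $v^j\in\mathbb R^p$ be the part $\hat v$ of the first non-idle subproblem that passes $j-1$. Fix $G$, $l^*$ and the random choices of the procedure. By Lemma 4.1, the existence and value of $v^j$ depend only on $\sigma_1,\dots,\sigma_{j-1}$.

Call $j$ *missed* if $\sigma_j\ne\operatorname{sign}v^j_j$, taking this sign to be 1 when $v_j^j$ is zero or undefined. The indices are missed independently, each with probability $1/2$. By Hoeffding's inequality, at least $p/4$ of them are missed, except with probability $e^{-p/8}$.

Assume that at least $p/4$ indices are missed and that some subproblem passes $p$. Then $v^1,\dots,v^{p+1}$ all exist. If $j$ is missed, $|v_j^j-\sigma_j|\ge1$, so $j$ is the first index that the corresponding subproblem does not pass. Hence at least $p/4$ subproblems were solved, which is impossible under the second limit.

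Under the first limit Lemma 3.1 applies. Indeed, given the signs and $l^*$, each query can be answered with one product with $G$ or $G^T$. Put $\|a\|_Q=(a^TQ^{-1}a)^{1/2}\le|a|$. By (3.1) and (4.3), $\|v^j\|_Q\le1/K$.

Let $\tilde v^j$ be $v^j$ with its first $j-1$ coordinates replaced by $\sigma_1,\dots,\sigma_{j-1}$. Then $\|\tilde v^j\|_Q\le3/K$. Define $d^j=\tilde v^{j+1}-\tilde v^j$ if $j$ is missed, and $d^j=e_j$ otherwise. The matrix $[d^1,\dots,d^p]$ is triangular, and its diagonal entries have modulus at least 1. Hadamard's inequality gives

$$(\det Q)^{-1/2}\le\prod_{j=1}^p\|d^j\|_Q\le(6/K)^{p/4}.$$

Thus $\ln\det Q\ge240p$, an event of probability at most $0.1$ by Markov's inequality. Under either limit, therefore,

$$\mathbb P\{\text{some subproblem passes }p\}\le0.1+e^{-p/8}. \tag{4.5}$$

Next we show that a successful output identifies $l^*$. Let $G_1$ consist of the first $p$ rows of $G$, and $G_2$ of the other rows. Put $\bar\sigma=(\sigma_1,\dots,\sigma_p)$ and

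$$v^*=(\bar\sigma,v'),\qquad v'=-G_2(G_2^TG_2)^{-1}G_1^T\bar\sigma.$$

Then $G^Tv^*=0$. Since $\mathbb E(G_2^TG_2)^{-1}=I/(p-1)$ [10, Ch. 3], we have $\mathbb E|v'|^2=pM/(p-1)\le2M$. With probability at least $0.9$, then, $|v'|^2\le20M$. In that case (4.1) gives, for large $p$,

$$r_0(x)+\langle v^*,r(x)\rangle\le(2p^2+20M^2/p)^{1/2}|Ax-b|\le5p\,|Ax-b|.$$

For a successful output the right side is less than $1/2$, and the expensive variables sum to at most $0.02$. The left side equals

$$1-\sum_l\zeta_l+2\sum_j\sigma_jt_{j,-\sigma_j}+\langle\bar\sigma,w\rangle\ge0.86-\zeta_{l^*}.$$

Hence $\zeta_{l^*}>0.36$, and it is the unique largest coordinate of $\zeta$.

By Lemma 4.1, the run does not depend on $l^*$ until some subproblem passes $p$. So the probability that none does and the output identifies $l^*$ is at most $0.1$. Together with (4.5), this bounds the probability of success by $0.3+e^{-p/8}$. By assumption that probability is at least $\frac12\mathbb P\{\|G\|\le3\sqrt M\}$. For large $p$ this is a contradiction. □

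The restriction on access to $f$ is essential. If $f$ is given explicitly, one can bisect on its level and minimize $|Ax-b|$ over each level set by the method of [12]. This achieves (4.4) and the required violation with $O(\epsilon^{-1}\log(1/\epsilon))$ products. Accessing the objective only through aggregated subproblems therefore costs a polynomial factor.

Note also that the cost coefficients in our example span an exponentially wide range. The theorem concerns estimates which, like that of [5], are uniform in the objective.

## 5 The refinement procedure

From now on $f(x)=\sum_if_i(x_i)$ with convex $f_i$, and (2.1) may be answered by any solution and multiplier. Let $0<\epsilon\le1$, and put

$$\eta=\epsilon/16,\qquad\lambda=\log_2(2/\epsilon).$$

We scale the constraints so that $LD=1$. Then $|Ax-b|\le1$ on $X$. The subproblem with $s=0$ yields a minimizer $x^0$ of $f$ over $X$, and we subtract a constant so that $f(x^0)=0$.

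It is convenient to divide every variable into infinitesimal pieces. Let $\Omega=\{(i,\xi):x_i^{\min}\le\xi\le x_i^{\max}\}$, with Lebesgue measure on each interval. Relations on $\Omega$ are understood almost everywhere. Define the orientation and the marginal cost of a piece by

$$\sigma(i,\xi)=\operatorname{sign}(\xi-x_i^0),\qquad c(i,\xi)=\sigma(i,\xi)f_i'(\xi)\ge0.$$

For measurable $\chi:\Omega\to[0,1]$, define $x(\chi)\in X$ by $x_i(\chi)=x_i^0+\int\sigma(i,\xi)\chi(i,\xi)\,d\xi$. On either side of $x_i^0$ the marginal cost is nondecreasing in the distance from $x_i^0$. Hence

$$f(x(\chi))\le\int c\chi. \tag{5.1}$$

For $u\in X$, let $[u]$ be the set of pieces $(i,\xi)$ with $\xi$ between $x_i^0$ and $u_i$. Then $f(u)=\int_{[u]}c$.

With a vector $s$, $|s|\le2$, we associate

$$\beta=\langle s,Ax^0-b\rangle,\qquad z(i,\xi)=-\sigma(i,\xi)(A^Ts)_i.$$

We have $\beta\le2$, $\int|z|\le2$, and $\langle s,Ax(\chi)-b\rangle=\beta-\int z\chi$. The constraint in (2.1) reads $\int_{[u]}z\ge\alpha$, where $\alpha=\beta-\theta$. The solution minimizes the Lagrangian in each coordinate, so

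$$c\le\mu z\ \text{ on }[u],\qquad c\ge\mu z\ \text{ outside }[u],\qquad\int_{[u]}z=\alpha\ \text{ if }\mu>0. \tag{5.2}$$

These conditions allow us to compare marginal costs with a threshold.

**Lemma 5.1.** *Let $|s|\le2$ and $\beta>0$. Let $(u,\mu)$ answer the subproblem with $\theta=0$, and put $F=[u]\cap\{z>0\}$. For any $t\ge0$, one can find with $O(\lambda)$ further subproblems sets $F^-,F^+\subset F$ such that*

$$c\le tz\ \text{ on }F^-,\qquad c>tz\ \text{ on }F^+,\qquad\int_{F\setminus(F^-\cup F^+)}z\le\eta.$$

**Proof.** If $\mu\le t$, take $F^-=F$ and $F^+=\emptyset$. Otherwise start from the triples $(\alpha_1,u^1,\mu_1)=(0,x^0,0)$ and $(\alpha_2,u^2,\mu_2)=(\beta,u,\mu)$. Bisect on $\alpha$, keeping $\mu_1\le t<\mu_2$, until $\alpha_2-\alpha_1\le\eta$.

Put $F^-=F\cap[u^1]$ and $F^+=F\setminus[u^2]$. The two comparisons follow from (5.2). It also follows from (5.2) that $z\ge0$ on $[u^2]$ and that $[u^1]\cap\{z>0\}\subset[u^2]$. The integral over the rest of $F$ is therefore at most $\int_{[u^2]}z-\int_{[u^1]}z^+\le\alpha_2-\alpha_1$. □

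We maintain a number $\ell\in[0,f^*]$ and step functions $\underline c\le c\le\bar c$ on $\Omega$. Initially $\ell=0$, $\underline c=0$ and $\bar c=\infty$. Put

$$\gamma=\bar c/\ell,\qquad S=\Big\{x(\chi):\int\gamma\chi\le1\Big\},$$

with the conventions $0/0=0$, $a/0=\infty$ for $a>0$, and $\infty\cdot0=0$. The set $S$ is a known polytope containing $x^0$. By (5.1), $f\le\ell\le f^*$ on $S$.

Call $s$ *separating* if $|s|\le2$ and $\langle s,Ax-b\rangle\ge\epsilon/2$ for all $x\in S$. In that case $\beta>0$, and the maximum of $\int z\chi$ subject to $\int\gamma\chi\le1$ is at most $\beta-8\eta$. Adding $\eta$ to an optimal multiplier of this linear program, we find $\tau\in[\eta,2]$ with

$$\tau+\int(z-\tau\gamma)^+\le\beta-7\eta. \tag{5.3}$$

A *refinement* with a separating vector $s$ consists of the following steps.

(a) Solve the subproblem with $\theta=0$, and replace $\ell$ by $\max(\ell,f(u))$.

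(b) Apply Lemma 5.1 with $t=\ell/\tau$. On the set $H=F^-$ replace $\bar c$ by $\min(\bar c,tz)$. Let $\gamma$ and $\gamma'$ be the ratios $\bar c/\ell$ before (a) and after this update. The refinement is *short*, and ends here, if

$$\int\big[(z-\tau\gamma')^+-(z-\tau\gamma)^+\big]\ge\eta. \tag{5.4}$$

(c) Otherwise put $q=(\bar c-\underline c)/(tz)\in[0,1]$ on $H$. Choose $t'\in[0,t]$ so that $\int_{H'}z\ge4\eta/3$, where $H'\subset H$ is the set on which $q\ge\eta/2$ and $t'z$ lies in the middle third of $[\underline c,\bar c]$. Apply Lemma 5.1 with $t'$. With the resulting sets, put $\bar c=t'z$ on $H'\cap F^-$ and $\underline c=t'z$ on $H'\cap F^+$. We say that these pieces are *cut*.

**Lemma 5.2.** *Step (c) is well defined. Moreover, let $z_1,\dots,z_T$ correspond to the first $T$ refinements, and let $Z=\max_k|z_k|$ pointwise. Then*

$$T\le\frac{C\lambda}{\epsilon}\int Z. \tag{5.5}$$

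**Proof.** Suppose that $\ell=0$ after (a). Then $c=0$ on $F$, so the set $F^+$ in (b) is null and $\int_Hz\ge\beta-\eta$. Since $\gamma'=0$ on $H$, (5.3) implies (5.4). Thus $t>0$ whenever step (c) is reached.

In that case $\int_Fz\ge\beta$ and $\int_Fc/t\le\tau$, so Lemma 5.1 gives

$$\int_H(z-c/t)\ge\beta-\tau-\eta.$$

On the other hand, (5.3) and the failure of (5.4) give

$$\int_H(z-\bar c/t)\le\int(z-\tau\gamma')^+\le\beta-\tau-6\eta.$$

Subtracting, we obtain $\int_Hqz\ge5\eta$. The pieces with $q<\eta/2$ contribute at most $\eta$. For $t'$ uniform in $[0,t]$, each remaining piece belongs to $H'$ with probability $q/3$. A suitable $t'$ therefore exists.

We now count the short refinements. At a fixed piece, the integrand in (5.4) equals

$$\int_{\gamma'}^{\gamma}\tau\,\mathbf 1\{\tau g<z\}\,dg\le\int_{\gamma'}^{\gamma}\min(2,Z/g)\,\mathbf 1\{g<Z/\eta\}\,dg.$$

The ratio $\gamma$ never increases, so the intervals of integration belonging to different refinements do not overlap. Their total contribution is at most $Z(1+\ln(2/\eta))$. By (5.4), there are at most $C\lambda\eta^{-1}\int Z$ short refinements.

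Every other refinement cuts a set on which the integral of $z$ is at least $\eta/3$. Fix a piece and consider $\delta=(\bar c-\underline c)/\ell$. This quantity never increases, and each cut multiplies it by at most $2/3$. Just before a cut it equals $qz/\tau$. So $\delta\le Z/\eta$ at the first cut, and at the $j$th cut

$$z=\tau\delta/q\le4\eta^{-2}(2/3)^{j-1}Z.$$

Also $z\le Z$ at every cut. The sum of $z$ over all cuts of the piece is therefore at most $C\lambda Z$. Integration over $\Omega$ completes the proof. □

## 6 The stabilized procedure and its complexity

By Lemma 5.2, few refinements are needed if the pointwise maximum $Z$ is small. To achieve this we keep $s$ near a multiple of the best residual found so far. Confining the multipliers to a neighborhood of a center is the idea of the boxstep method [9]. We take the radius

$$\rho=\sqrt\epsilon/\lambda\le1.$$

We shall use the following result of Nemirovski [12]. For the function $\langle s,Ax-b\rangle$ on a product of compact convex sets with diameters $D_1$ and $D_2$, a pair with duality gap at most $\delta$ can be found with $O(1+LD_1D_2/\delta)$ products and projections onto the two sets.

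The procedure keeps a list of points, initially $\{x^0\}$, together with their residuals. It repeats three steps.

*Step 1.* Let $\bar x$ minimize $|Ax-b|$ over the convex hull of the list, and put $r=A\bar x-b$. If $|r|\le\epsilon$, return $\bar x$. Otherwise define the center $y=\epsilon r/|r|^2$.

*Step 2.* Using [12], find $x\in S$ and $s$ with $|s-y|\le\rho$ such that

$$\langle y,Ax-b\rangle+\rho|Ax-b|\le\min_{x'\in S}\langle s,Ax'-b\rangle+\epsilon/2. \tag{6.1}$$

*Step 3.* If the left side of (6.1) is at most $\epsilon$, add $x$ to the list. Otherwise carry out a refinement with $s$.

Since $|y|<1$, the vector $s$ is indeed separating in the second case of Step 3.

**Theorem 6.1.** *Let $f$ in (1.1)–(1.3) be separable and convex, and let $0<\epsilon\le1$. The above deterministic procedure returns an $\epsilon$-solution after $O(\epsilon^{-3/2}\log(2/\epsilon))$ queries, of which $O(\epsilon^{-1}\log^3(2/\epsilon))$ are subproblems. The implied constants are absolute.*

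**Proof.** Every listed point satisfies $f\le f^*$, so a returned point is an $\epsilon$-solution. It remains to count the iterations.

Let $y_1,y_2,\dots$ be the centers corresponding to the successive lists, and put $y_0=0$. By the optimality of $\bar x$, the center is the point of least norm in the set

$$\{y':\ \langle y',Ax-b\rangle\ge\epsilon\ \text{ for all listed }x\}.$$

These sets decrease, so

$$|y_j-y_i|^2\le|y_j|^2-|y_i|^2,\qquad0\le i\le j. \tag{6.2}$$

Suppose that $x$ is added at the center $y_j$ and the procedure does not stop. Then $Ax\ne b$, and Step 3 gives $\langle y_{j+1}-y_j,Ax-b\rangle\ge\rho|Ax-b|$. Hence $|y_{j+1}-y_j|\ge\rho$. By (6.2), the number $N$ of centers is at most $1+\rho^{-2}$.

Consider the first $T$ refinements. We bound $\int Z$ by the dyadic argument of the Rademacher–Menshov inequality. For each integer $h$ with $0\le h\le\log_2N$, form the family of increments $y_{(j+1)2^h}-y_{j2^h}$. By (6.2), the squared norms in each family sum to at most 1. Form one more family from the $T$ differences $s-y$ between a refinement vector and its center. Its squared norms sum to at most $\rho^2T$.

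By the binary expansion of the index of its center, each refinement vector is a sum of at most one member of each family. Let $d_i=x_i^{\max}-x_i^{\min}$. For any family $\mathcal F$, the Cauchy–Schwarz inequality gives

$$\sum_id_i\max_{a\in\mathcal F}|(A^Ta)_i|\le D\Big(\sum_{a\in\mathcal F}|A^Ta|^2\Big)^{1/2}\le\Big(\sum_{a\in\mathcal F}|a|^2\Big)^{1/2}.$$

Summing over the families, we obtain

$$\int Z\le1+\log_2N+\rho\sqrt T\le C\lambda+\rho\sqrt T.$$

Substitution into (5.5) yields $T\le C\lambda^2/\epsilon+C\sqrt{T/\epsilon}$. Hence $T=O(\lambda^2/\epsilon)$.

Since also $N=O(\lambda^2/\epsilon)$, the procedure stops after $O(\lambda^2/\epsilon)$ iterations. Each iteration uses $O(\lambda)$ subproblems and $O(1+\rho/\epsilon)=O(1/(\lambda\sqrt\epsilon))$ products. This gives both estimates. □

Let us express the result in the terms used in [5]. Suppose that the entries of $A$ are bounded in modulus by $a$ and the edges of $X$ by $d$, and that $|Ax-b|^2\le\delta$ is required. Put $\kappa=a^2d^2n^2m/\delta$ and assume $\kappa\ge2$. The estimate of [5] for linear programming is $O(\kappa)$ iterations. Taking $L=a\sqrt{mn}$ in Theorem 6.1 gives $O(\kappa^{3/4}\log\kappa)$ queries. This count does not include the work of Step 1, of the projections onto $S$, or of maintaining the cost bounds.

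Theorems 4.2 and 6.1 determine the dimension-free query complexity for linear and separable convex objectives up to one logarithmic factor. We do not know whether this factor can be removed. Nor do we know whether the upper bound can be attained with $\theta=0$ in every subproblem; the lower bound holds with or without that restriction.
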